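\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mean}{{\mathbf E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\repl}{\operatorname{repl}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Nonparametric Identifiability of Oscillation Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oscillation process is a periodic pattern read with noise along a hidden random phase. Dahlhaus, Dumont, Le Corff and Neddermeyer proved identifiability for Gaussian noise, independent Gaussian phase increments, and a drift that is an irrational multiple of $\pi$. These restrictions are removed. For independent increments whose Fourier coefficients are nonzero and tend to zero, the pattern, the increment law and an arbitrary noise law are shown to be jointly identifiable, under a mild condition on either the pattern or the increments. For analytic patterns in Gaussian noise, arbitrary dependence between the increments is allowed, subject to a rank condition. This yields a necessary and sufficient condition for random walk phases, and identifiability of an autoregressive conditional duration model with time varying amplitude and baseline.
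\end{abstract}

\section{Introduction}

This paper is concerned with the identifiability of the oscillation process
\begin{equation}\label{obs}
Y_t=f(\phi_t)+\varepsilon_t,\quad t\in\mathbb N_0,\qquad \varepsilon_t\stackrel{\text{iid}}{\sim}\nu,
\end{equation}
which Dahlhaus et al.\ (2017) introduced for data such as electrocardiograms. Only the $Y_t$ are seen. The pattern $f$ has period $2\pi$. The phase is independent of the noise and starts from a uniform point $\phi_0$ of the circle, independent of its increments. In the simplest case it is a random walk,
\begin{equation}\label{state}
\Delta\phi_t:=\phi_t-\phi_{t-1}\stackrel{\text{iid}}{\sim}\mu .
\end{equation}
Theorem 2.1 of Dahlhaus et al.\ (2017) identifies a square integrable $f$ and the parameters when $\nu=\mathcal N(0,\sigma_\varepsilon^2)$, $\mu=\mathcal N(\omega,\sigma_\eta^2)$ and $\omega\notin\pi\mathbb Q$. The authors expect the last condition to be unnecessary. For applications they prefer a model with positive, dependent increments, which their theorem does not cover.

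We treat $f$, $\mu$ and $\nu$ as three nonparametric unknowns. Theorem~\ref{thm:iid} identifies all of them, with no assumption on $\nu$, and contains the Gaussian model with every drift and every measurable pattern. Theorem~\ref{thm:dep} drops (\ref{state}) when the pattern is analytic and the noise is Gaussian. It shows exactly which random walks identify all analytic patterns, and it applies to the dependent phase model just mentioned.

It is useful to separate two tasks: removing the noise, and recovering $f$ and the phase dynamics from the law of the signal $f(\phi_t)$. Gassiat et al.\ (2020) solve the first task for unknown noise, if the signal has lighter than Gaussian tails and satisfies a dependence condition. They point out that this extends the result of Dahlhaus et al., but they do not weaken the assumptions on the phase. Dumont and Le Corff (2017) address the second task when the regression function is a diffeomorphism onto its image. A continuous real function on the circle is never one-to-one.

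When $\mu$ is known, the second task is a scenery reconstruction problem. Matzinger and Lember (2006) solve it on finite cycles if the Fourier coefficients of $\mu$ are distinct, and Gross (2020) carries this criterion to tori. Finucane et al.\ (2014) show that distinctness is necessary for rational step laws on cycles of prime length greater than five. Here $\mu$ is unknown, so we are not told which eigenvalue of the transition operator belongs to which frequency. For Lipschitz patterns we also allow eigenvalues of arbitrary finite multiplicity.

Section~\ref{sec:iid} treats independent increments and Section~\ref{sec:dep} dependent ones. Examples and a counterexample follow in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:end}. The proofs are in the two appendices, Sections~\ref{app:iid} and~\ref{app:dep}.

\section{Identifiability for Independent Phase Increments}\label{sec:iid}

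Let $\T=\R/2\pi\Z$, with uniform probability $\lambda$, and put $\hat\mu(k)=\int \e^{ikx}\mu(\mathrm dx)$. A \emph{pattern} is a Borel function $f:\T\to\R$ that is not a.e.\ constant. We first list the obstacles to identification.

\begin{enumerate}[1)]
\item \underline{Origin and direction}: the observations do not change if $f_\star$ is replaced by $f(x)=f_\star(\gamma x+\theta)$, with $\gamma=\pm1$, and $\phi_t$ by $\gamma(\phi_t-\theta)$. We then call $f$ and $f_\star$ \emph{equivalent}. Increments matter only modulo $2\pi$, so $\mu$ is regarded as a law on $\T$.

\item \underline{Level}: a constant can be moved from the noise to the pattern.

\item \underline{Replication}: the $\theta\in\T$ with $f(\cdot+\theta)=f$ a.e.\ form a proper closed subgroup, of finite order $r=\repl(f)$. We call $f$ \emph{basic} if $r=1$. As in Dahlhaus et al.\ (2017), one can always pass to the basic cycle $f(\cdot/r)$ and the phase $r\phi_t$.

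\item \underline{Too much or too little randomness}: uniform increments make the $Y_t$ independent, while increments in a finite subgroup confine the phase to finitely many points. Both are excluded by working in the class
\[
\mathcal M:=\big\{\mu \;\big|\; \hat\mu(k)\neq0\text{ for all }k\in\Z,\ \ \hat\mu(k)\to0\text{ as }|k|\to\infty\big\}.
\]
\end{enumerate}

The true parameter carries a star. We need just one of the following conditions.
\begin{description}
\item[H1] There is a Borel set $S$ with $\lambda(f_\star^{-1}(S))>0$ such that every value in $S$ has finitely many preimages under $f_\star$.
\item[H2] The equation $\hat\mu(k)=\hat\mu(l)$ has finitely many solutions with $|k|\ne|l|$, and the same holds for $\mu_\star$.
\end{description}
H1 concerns the true pattern only. By the area formula it holds for every absolutely continuous pattern, in particular for every Lipschitz one. H2 places no restriction on the patterns.

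\begin{theorem}\label{thm:iid}
Let $f,f_\star$ be basic patterns, let $\mu,\mu_\star\in\mathcal M$, and let $\nu,\nu_\star$ be any probability laws on $\R$. Assume H1 or H2. If $(f,\mu,\nu)$ and $(f_\star,\mu_\star,\nu_\star)$ give the same law to $\{Y_t\}$ in (\ref{obs}), (\ref{state}), then there are $\gamma\in\{-1,1\}$, $\theta\in\T$ and $c\in\R$ such that
\[
f(x)=f_\star(\gamma x+\theta)+c\ \text{ a.e.},\qquad \hat\mu(k)=\hat\mu_\star(\gamma k)\ \text{ for all }k,\qquad \nu*\delta_c=\nu_\star .
\]
\end{theorem}

No moments are required, and the characteristic function of the noise may vanish. Theorem~\ref{thm:iff} below shows that neither requirement in the definition of $\mathcal M$ can simply be deleted. The proof, given in Section~\ref{app:iid}, identifies the conditional law of $Y_t$ given $\phi_t$ without using that the noise is additive.

Gaussian increments lie in $\mathcal M$ and satisfy H2. Applying the theorem to the basic cycles and taking $k=1$ confirms the expectation of Dahlhaus et al.

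\begin{corollary}\label{cor:gauss}
Consider two models with patterns $f,f_\star$, centered Gaussian noise and nondegenerate Gaussian increments. Put $r=\repl(f)$ and $r_\star=\repl(f_\star)$. If the observations have the same law, then for some $\gamma=\pm1$ and $\theta$,
\[
\sigma_\varepsilon=\sigma_{\varepsilon\star},\quad r\sigma_\eta=r_\star\sigma_{\eta\star},\quad r\omega\equiv\gamma r_\star\omega_\star \ (\mathrm{mod}\ 2\pi),\quad f\Big(\frac xr\Big)=f_\star\Big(\frac{\gamma x+\theta}{r_\star}\Big)\ \text{a.e.}
\]
If $r=r_\star=1$ and $\omega,\omega_\star\in(0,\pi)$, then $\gamma=1$ and $\omega=\omega_\star$.
\end{corollary}

For replicated patterns the sign and the congruence are needed, even for irrational drift. An example is $f(x)=f_\star(x)=\cos 2x$ with $\omega=\pi-\omega_\star$.

\section{Identifiability for Dependent Phase Increments}\label{sec:dep}

\subsection{The Model}

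We change the model in two respects.

1) The increments $\{\Delta\phi_t\}$ form an arbitrary process, which need not be Markov or stationary. We retain only that $\phi_0$ is uniform and independent of them.

2) The observations are
\begin{equation}\label{obs2}
Y_t=a_tf(\phi_t)+\varepsilon_t .
\end{equation}
Here $\{a_t\}$ is a Gaussian process with mean one and $a_0=1$, and $\{\varepsilon_t\}$ is a centered Gaussian process. Their covariances are arbitrary and unknown, and the two processes and the phase are independent. Thus $\varepsilon_t$ may contain a baseline. This includes the random walk amplitude and baseline of Dahlhaus et al.\ (2017, Section 3.1), started at their means.

The only further condition is imposed on the true phase.
\begin{description}
\item[H3] The matrix $\big(\mean\cos k(\phi^\star_t-\phi^\star_0)\big)_{t,k\ge1}$ has infinite rank.
\end{description}

\subsection{Analytic Oscillation Patterns}

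Throughout, analytic means real analytic.

\begin{theorem}\label{thm:dep}
Consider two models (\ref{obs2}) with basic analytic patterns $f$ and $f_\star$, and assume H3. If for every $t$ the pair $(Y_0,Y_t)$ has the same law in both models, then $f$ and $f_\star$ are equivalent. Moreover, $\var a_t$ and the covariance matrix of $(\varepsilon_0,\varepsilon_t)$ are the same in both models.
\end{theorem}

Analytic cannot be replaced by $C^\infty$ (see Section~\ref{sec:counter}). For random walks the condition H3 is necessary. The next theorem covers all increment laws, including atomic and singular ones.

\begin{theorem}\label{thm:iff}
Let the true increments in (\ref{obs2}) be iid with law $\mu_\star$. The following are equivalent.
\begin{enumerate}[(i)]
\item Every basic analytic pattern is determined up to equivalence, among such patterns, by the law of $\{Y_t\}$.
\item The sequence $\hat\mu_\star$ takes infinitely many values.
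\item $\mu_\star$ is not the sum of a measure on finitely many points of $\pi\mathbb Q$ and a measure whose density is a trigonometric polynomial.
\end{enumerate}
If they fail, a continuum of inequivalent basic analytic patterns, all with increment law $\mu_\star$, give the same law to $\{f(\phi_t)\}$.
\end{theorem}

The state equation used for inference by Dahlhaus et al.\ is the autoregressive conditional duration (ACD) model of Engle and Russell (1998),
\begin{equation}\label{acd}
\Delta\phi_t=(\alpha+\beta\Delta\phi_{t-1})\,\eta_t,\qquad t\ge1,\quad \alpha>0,\ \beta\ge0 .
\end{equation}
We take the $\eta_t$ iid Gamma with mean one and shape $\kappa>0$. The initial value $\Delta\phi_0\ge0$ is independent of them and has an arbitrary unknown law, for instance the stationary one.

\begin{theorem}\label{thm:acd}
If two models (\ref{obs2}), (\ref{acd}) with basic analytic patterns give the same law to $(Y_0,Y_t)$ for every $t$, then $(\alpha,\beta,\kappa)=(\alpha_\star,\beta_\star,\kappa_\star)$ and $f=f_\star(\cdot+\theta)$ for some $\theta$.
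\end{theorem}

These three theorems are proved in Section~\ref{app:dep}.

\section{Examples and a Counterexample}\label{sec:ex}

\subsection{Admissible Phase Processes}

The class $\mathcal M$ contains every law with a density whose characteristic function has no integer zero. This covers all infinitely divisible laws with a density, and each Beta law at all but countably many scales. H2 holds whenever $|\hat\mu(k)|$ and $|\hat\mu_\star(k)|$ are eventually strictly decreasing, as for Gaussian, Gamma and stable laws.

H3 holds for jointly Gaussian increments with any covariance, provided the variances $s_t^2$ of $\phi_t-\phi_0$ take infinitely many values. Indeed, row $t$ of the matrix has the form $\cos(k\omega_t)\e^{-k^2s_t^2/2}$, and $\limsup_k|\cos k\omega_t|=1$. Hence rows with distinct variances are linearly independent.

\subsection{Smooth Patterns and Dependent Increments}\label{sec:counter}

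Let $b\ne0$ be a $C^\infty$ function on $\T$ supported in $(-0.1,0.1)$, and put $f_d=b+b(\cdot-d)$ for $d=1,2$. These patterns are basic and inequivalent. Let $\psi_t$ be a nondegenerate Gaussian random walk with uniform start, and let the $\xi_t$ be iid uniform on $\{0,1\}$, independent of $\psi$. Read $f_1$ along $\psi_t-2\xi_t$, and $f_2$ along $\psi_t-\xi_t$.

Given $\psi$, the signal values are independent in both models. They equal $\sum_{j=0}^3b(\psi_t-j)$ or $0$, with probability $1/2$ each. So the two signals have the same law. Both phases have stationary increments and a uniform start independent of them. Both satisfy H3, since column $k$ of the Gaussian matrix is multiplied by $\cos^2k\neq0$ or by $\cos^2(k/2)\neq0$. Thus one cannot give up both the independence in Theorem~\ref{thm:iid} and the analyticity in Theorem~\ref{thm:dep}.

\section{Concluding Remarks}\label{sec:end}

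We have shown that identifying an oscillation pattern requires neither a parametric model for the phase nor an arithmetic condition on a Gaussian drift. Several questions remain. We do not know whether Theorem~\ref{thm:iid} holds when H1 and H2 both fail. Theorem~\ref{thm:dep} makes no claim about the law of a general dependent phase, which we have identified only through the parameters of (\ref{acd}). Finally, our results concern the law of the observations, and rates of estimation are not addressed.

\section{Appendix 1: Independent Increments}\label{app:iid}

Let $\mathcal Q$ be the Polish space of probability laws on $\R$. Let $K(x)=\nu*\delta_{f(x)}\in\mathcal Q$ be the law of $Y_t$ given $\phi_t=x$. No probability law is invariant under a nonzero shift, so $K$ and $f$ have the same level sets. Hence $K$ and $K_\star$ are basic, and H1 carries over to $K_\star$. We shall prove that
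\begin{equation}\label{goal}
K(x)=K_\star(\gamma x+\theta)\ \text{ a.e.},\qquad \hat\mu(k)=\hat\mu_\star(\gamma k).
\end{equation}
The first identity says that $\nu$ shifted by $f(x)-f_\star(\gamma x+\theta)$ equals $\nu_\star$. This difference is therefore a.e.\ constant, and Theorem~\ref{thm:iid} follows. In proving (\ref{goal}) we may transform either model by an isometry $x\mapsto\pm x+\theta$ of $\T$.

We work in the complex space $L^2=L^2(\lambda)$, write $e_k(x)=\e^{ikx}$, and denote adjoints by $\dagger$. Let $\mathcal P$ be the space of trigonometric polynomials, which we also view as Laurent polynomials on $\C^\times=\C\setminus\{0\}$. An operator is \emph{real} if it commutes with complex conjugation. A bounded operator $T$ is an \emph{intertwiner} from $K_\star$ to $K$ if
\begin{equation}\label{inter}
T\big((h\circ K_\star)\varphi\big)=(h\circ K)\,T\varphi
\end{equation}
for all $\varphi$ and all bounded Borel $h$ on $\mathcal Q$. Then $T^\dagger$ is an intertwiner from $K$ to $K_\star$. The transition operator $P\varphi=\int\varphi(\cdot+s)\mu(\mathrm ds)$ satisfies $Pe_k=\hat\mu(k)e_k$. For $\zeta\ne0$ let $\Pi_\zeta$ be the orthogonal projection onto the finite dimensional span of $\{e_k:\hat\mu(k)=\zeta\}$.

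The first lemma uses the standard uniqueness argument for cyclic representations of $*$-algebras.

\begin{lemma}\label{lem:U}
There is a real partial isometry $U$ on $L^2$ that is an intertwiner from $K_\star$ to $K$ and satisfies $U1=U^\dagger1=1$ and $U\Pi^\star_\zeta=\Pi_\zeta U$ for all $\zeta$. In particular $UP_\star=PU$, and $U$ and $U^\dagger$ map $\mathcal P$ into $\mathcal P$.
\end{lemma}

\begin{proof}
For bounded Borel $b:\R\to\R$, let $A_b$ be multiplication by $x\mapsto\int b\,\mathrm dK(x)$. For $t_0<\dots<t_n$,
\[
\mean\prod_{j=0}^nb_j(Y_{t_j})=\big\langle A_{b_0}P^{t_1-t_0}A_{b_1}\cdots P^{t_n-t_{n-1}}A_{b_n}1,1\big\rangle .
\]
The right side is the same in both models. By linearity this remains true when each power of $P$ is replaced by a polynomial in $P$ without constant term.

The set $\Sigma=\hat\mu(\Z)\cup\hat\mu_\star(\Z)$ accumulates only at $0$. For $\zeta\in\Sigma$, the polynomials
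\[
\Big(\frac z\zeta\Big)^N\prod_{\xi\in\Sigma\setminus\{\zeta\},\ |\xi|>|\zeta|/2}\frac{z-\xi}{\zeta-\xi}
\]
converge to the indicator of $\zeta$, uniformly on $\Sigma$, as $N\to\infty$. So each power may be replaced by any $\Pi_\zeta$. It may also be replaced by $I$, because $\sum_\zeta\Pi_\zeta=I$ strongly in both models. Since $A_1=I$, we get $\langle W1,1\rangle=\langle W_\star1,1\rangle$ for every word $W$ in the self-adjoint operators $A_b$ and $\Pi_\zeta$.

Consequently $W_\star1\mapsto W1$ preserves inner products. It extends to a unitary map $U$ between the closed spans $H_\star$ and $H$ of these vectors. These spaces reduce all the generators. Setting $U=0$ on $H_\star^\perp$ therefore gives $UA_b^\star=A_bU$ and $U\Pi_\zeta^\star=\Pi_\zeta U$. Conjugation commutes with $A_b$ and turns $\Pi_\zeta$ into $\Pi_{\bar\zeta}$, so $U$ is real. The functions $h$ satisfying (\ref{inter}) for $T=U$ form an algebra closed under bounded pointwise limits. It contains the maps $q\mapsto\int b\,\mathrm dq$, which generate the Borel sets of $\mathcal Q$. The monotone class theorem completes the proof.
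\end{proof}

We now prove the theorem, using two lemmata from Section~\ref{sec:tech}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:iid} under H1.}
\begin{enumerate}[1)]
\item \textbf{Algebraic form of $U$ and $U^\dagger$:}\\
By the Lusin--Novikov theorem (Kechris, 1995, Theorem 18.10), a Borel subset of a product of Polish spaces with countable sections is a countable union of Borel graphs. We may thus shrink $S\subset\mathcal Q$, keeping $\lambda(K_\star^{-1}(S))>0$, so that each $q\in S$ has exactly $n$ preimages $x_1(q),\dots,x_n(q)$, which are Borel in $q$. Write $\prod_r(z-\e^{ix_r(q)})=\sum_{j=0}^nh_j(q)z^j$ on $S$, and put $h_j=0$ off $S$. Then $\sum_j(h_j\circ K_\star)e_{l+j}=0$ for all $l\in\Z$. Applying $U$ gives
\[
\sum_{j=0}^n(h_j\circ K)\,p_{l+j}=0\ \text{ a.e.},\qquad p_l:=Ue_l\in\mathcal P .
\]
Hence the Hankel matrix $(p_{k+l}(x))_{k,l\in\Z}$ has rank at most $n$ for a.e.\ $x\in K^{-1}(S)$. This set has measure $\langle U(\mathbf 1_S\circ K_\star),1\rangle=\lambda(K_\star^{-1}(S))>0$. The minors of order $n+1$ belong to $\mathcal P$, so they vanish identically. Lemma~\ref{lem:alg} now provides a polynomial $Q(w,z)$ and a representation $U\varphi=\sum_j\chi_j\cdot\varphi\circ\tau_j$.

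A change of variables gives, for a.e.\ $y$,
\[
U^\dagger e_l(y)=\sum_{(x,j):\,\tau_j(x)=y}\frac{\overline{\chi_j(x)}}{|\tau_j'(x)|}\,\e^{ilx}.
\]
The points $x$ in this sum are distinct and the coefficients are nonzero. The number of terms is bounded, since each $\e^{ix}$ is a zero of $Q(\cdot,\e^{iy})\not\equiv0$. So Lemma~\ref{lem:alg} also applies to $U^\dagger$ and provides a polynomial $Q^\dagger(z,w)$, monic in $w$. As $Q^\dagger(\e^{iy},\cdot)$ annihilates the displayed sequence, it vanishes at each $\e^{ix}$ that occurs. By analytic continuation of the roots of $Q$,
\begin{equation}\label{incl}
Q(w,z)=0\ \Longrightarrow\ Q^\dagger(z,w)=0\qquad(w,z\in\C^\times).
\end{equation}

\item \textbf{Finiteness of orbits:}\\
Say that $z'$ is one step from $z$ if $Q^\dagger(z,w)=Q(w,z')=0$ for some $w\in\C^\times$. Let $R_m(z)$ be the set of points reached from $z$ in at most $m$ steps. We claim that
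\begin{equation}\label{orbit}
\#R_m(z)\le n\qquad\text{for all }z\in\C^\times\text{ and all }m.
\end{equation}
Put $L\varphi(w)=\sum_{Q(w,z)=0}\varphi(z)$, counting multiplicities, and define $\tilde L$ likewise from $Q^\dagger$. Both map $\mathcal P$ into $\mathcal P$, because $Q$ and $Q^\dagger$ are monic with monomial constant terms. Hence $s_l:=\sum_{r=0}^m(\tilde LL)^re_l$ lies in $\mathcal P$. The value $s_l(z)$ is a sum of $(z')^l$ over $z'\in R_m(z)$, with positive weights that do not depend on $l$. So the matrix $(s_{k+l}(z))$ has rank $\#R_m(z)$.

By Lemma~\ref{lem:alg}(iii), and because preimages of null sets under the branches are null, $R_m(\e^{iy})$ lies in the level set of $K_\star$ through $y$ for a.e.\ $y$. The rank is therefore at most $n$ on a subset of the circle of positive measure. Again the minors vanish identically, which proves (\ref{orbit}).

\item \textbf{Identifiability of $K_\star$:}\\
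Put $N(w)=|\log|w||$ and $v(w)=\max\{N(z):Q(w,z)=0\}$. The function $v$ is continuous on $\C^\times$ and vanishes on the unit circle. It is subharmonic, since off a finite set it is locally a maximum of harmonic functions. The identity $\overline{Le_l(1/\bar w)}=Le_{-l}(w)$ holds on the circle and hence everywhere. Thus the roots over $1/\bar w$ are the points $1/\bar z$ with $z$ a root over $w$, and $v(1/\bar w)=v(w)$.

Puiseux expansion at infinity gives $v(w)=\rho\log|w|+O(1)$ on $|w|\geq1$, for some $\rho\ge0$. The maximum principle for the bounded subharmonic function $v-\rho\log|\cdot|$ on $|w|>1$ then yields
\[
\rho N(w)-C\le v(w)\le\rho N(w),\qquad w\in\C^\times .
\]
The same bounds hold for $Q^\dagger$, with a constant $\rho^\dagger$. From any $z$ we can therefore step to a $z'$ with $N(z')\ge\rho\rho^\dagger N(z)-C'$. If $\rho\rho^\dagger>1$, a starting point with large $N(z)$ would contradict (\ref{orbit}). So $\rho\rho^\dagger\le1$. By (\ref{incl}), every zero of $Q$ satisfies
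\[
N(z)\le\rho N(w)\le\rho\rho^\dagger N(z)\le N(z),
\]
and equality holds throughout.

The holomorphic extension of a branch $\tau_j$ thus satisfies $|\im\tau_j(x)|=\rho|\im x|$ near its arc. Hence $\tau_j(x)=\pm\rho x+\theta_j$, and $\rho>0$. By analytic continuation, $Q(\e^{ix},\e^{i(\pm\rho x+\theta_j)})=0$ for all real $x$. Lemma~\ref{lem:alg}(iii) gives $K(x)=K_\star(\pm\rho x+\theta_j)$ for a.e.\ $x\in\R$. Both functions are basic, so $\rho=1$. Every branch is therefore an isometry $\tau$ of $\T$ with $K=K_\star\circ\tau$.

\item \textbf{Identifiability of $\mu_\star$:}\\
Transforming the true model by one of these isometries, we may assume $K=K_\star$. All branches are then symmetries of $K$. A basic function has no symmetry other than the identity and at most one reflection. If there is no reflection, $U1=1$ gives $U=I$, and so $P=P_\star$.

Otherwise rotate both models so that $K$ is even. Then $U\varphi(x)=\chi(x)\varphi(x)+(1-\chi(x))\varphi(-x)$ for some function $\chi$. Thus $U$ fixes the even functions. So does $U^\dagger$, because $U$ is a contraction. The odd functions therefore reduce $U$, and on them $U$ is multiplication by $u=2\chi-1$. Since $u(x)\sin x$ is a real odd element of $\mathcal P$, the function $u$ is a real element of $\mathcal P$. The relation $UU^\dagger U=U$ gives $u^3=u$, so $u$ is constant. Now
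\[
Ue_k=\tfrac12(1+u)e_k+\tfrac12(1-u)e_{-k},
\]
and $UP_\star=PU$ gives $\hat\mu(k)=\hat\mu_\star(k)$ for all $k$ if $u\ne-1$. If $u=-1$ it gives $\hat\mu(k)=\hat\mu_\star(-k)$. As $K$ is even, (\ref{goal}) holds in both cases.\hfill$\Box$
\end{enumerate}

\noindent\textbf{Proof of Theorem~\ref{thm:iid} under H2.}\\
Let $E_k$ be the span of $e_k$ and $e_{-k}$. By H2, in either model and for all large $k$, the space $E_k$ is the sum of the eigenspaces of one pair $\{\zeta,\bar\zeta\}$.

The operator $2U^\dagger U-I$ is a real unitary intertwiner from $K_\star$ to itself. It fixes $1$ and commutes with every $\Pi^\star_\zeta$, so it preserves $\mathcal P$ and all $E_k$ with $k$ large. By Lemma~\ref{lem:rigid} it is composition with a symmetry of $K_\star$. Its fixed space is $H_\star$. Hence either $H_\star=L^2$ or, after a rotation, $K_\star$ is even and $H_\star$ is the space of even functions. The same applies to $H$ and $K$.

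Because $U\Pi_\zeta^\star=\Pi_\zeta U$, the unitary map $U:H_\star\to H$ sends $H_\star\cap E_k$ onto $H\cap E_{\sigma(k)}$, where $\sigma$ is a bijection between two cofinite subsets of $\mathbb N_+$. Comparing dimensions shows that $H=H_\star$. By Lemma~\ref{lem:rigid} again, $U\varphi(x)=\varphi(\gamma x+\theta)$ on $H$, and $K(x)=K_\star(\gamma x+\theta)$ a.e. Finally $H$ is invariant under $P_\star$, and applying $UP_\star=PU$ to $e_k+e_{-k}\in H$ gives $\hat\mu_\star(k)=\hat\mu(\gamma k)$.\hfill$\Box$

\subsection{Technical Lemmata}\label{sec:tech}

\begin{lemma}\label{lem:alg}
Let $T\ne0$ be an intertwiner from $K_\star$ to $K$ with $p_l:=Te_l\in\mathcal P$ for all $l$. Suppose $(p_{k+l})_{k,l\in\Z}$ has finite rank over the field $\C(w)$, where $w=\e^{ix}$. Then there is a polynomial $Q(w,z)=\sum_{r=0}^dq_r(w)z^r$ with $d\ge1$ and $q_d=1$ such that:
\begin{enumerate}[(i)]
\item All $q_r$ lie in $\mathcal P$, $q_0$ is a nonzero monomial, and $\sum_rq_rp_{l+r}=0$ for all $l$.
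\item For $|w|=1$ all roots of $Q(w,\cdot)$ have modulus one. On each arc of the complement of a finite subset of $\T$, the roots of $Q(\e^{ix},\cdot)$ are distinct, of the form $\e^{i\tau_j(x)}$, and $T\varphi=\sum_{j=1}^d\chi_j\cdot\varphi\circ\tau_j$. Here $\chi_j$ and $\tau_j'$ are analytic and have no zeros.
\item For a.e.\ $x$, every $y$ with $Q(\e^{ix},\e^{iy})=0$ satisfies $K_\star(y)=K(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be the minimal polynomial of the recurrent sequence $(p_l)_{l\in\Z}$ over $\C(w)$. The shift is invertible, so $q_0\ne0$. By minimality, $\det(p_{k+l})_{0\le k,l<d}\ne0$. Hence $Q(w,\cdot)$ is the minimal polynomial of the numerical sequence $(p_l(w))$ for all but finitely many $w$.

Since $\sum_l(1+|l|)^{-2}\|p_l\|^2<\infty$, we have $p_l(w)=o(|l|)$ as $l\to\pm\infty$, for a.e.\ $w$ on the circle. If $\zeta$ is a root of the minimal polynomial of this sequence, some combination of its shifts equals $\zeta^l$. If $\zeta$ is a multiple root, another combination equals $l\zeta^l$. So the roots are simple and have modulus one.

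It follows that $p_l=\sum_j\chi_jz_j^l$, with distinct algebraic functions $z_j$ and nonzero algebraic functions $\chi_j$. Inverting a Vandermonde matrix gives
\begin{equation}\label{vdm}
\chi_jz_j^l=\sum_{r=0}^{d-1}b_{jr}\,p_{l+r},\qquad l\in\Z,
\end{equation}
with algebraic $b_{jr}$ independent of $l$. We argue as in Fatou's lemma on rational power series. At any $w_0\in\C^\times$, the order of the Puiseux expansion of the right side is bounded below, uniformly in $l\in\Z$. So every $z_j$ has order zero at $w_0$. Thus no $q_r$ has a pole in $\C^\times$ and $q_0$ has no zero there. This proves (i), and by continuity the first claim of (ii).

By (\ref{vdm}), $\chi_j\cdot\varphi\circ\tau_j=\sum_rb_{jr}T(e_r\varphi)$ for $\varphi\in\mathcal P$. On a small arc, the $L^2$ norm of $\varphi\circ\tau_j$ is therefore at most $C\|\varphi\|$. Point evaluation is unbounded on $L^2$, so $z_j$ is not constant. Removing the finitely many singularities and zeros of $\chi_j$, $z_j'$ and $z_j-z_r$ gives (ii) for $\varphi\in\mathcal P$. It extends to $L^2$ along a.e.\ convergent subsequences.

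Finally, (\ref{inter}) with $\varphi=e_l$ reads $\sum_j\chi_j\,(h\circ K_\star\circ\tau_j-h\circ K)\,\e^{il\tau_j}=0$ a.e. Taking $l=0,\dots,d-1$ and an injective $h$ proves (iii).
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $K,K_\star$ be basic. Let $H$ be $L^2$ or, if $K$ and $K_\star$ are even, possibly the space of even functions. Put $V_k=H\cap E_k$. Let $W$ be a real unitary intertwiner on $H$ from $K_\star$ to $K$, with $W1=1$ and $W(H\cap\mathcal P)\subset\mathcal P$. Suppose $WV_k=V_{\sigma(k)}$ for a bijection $\sigma$ between two cofinite subsets of $\mathbb N_+$. Then $W\varphi=\varphi\circ\tau$ for an isometry $\tau$ of $\T$, and $K=K_\star\circ\tau$ a.e.
\end{lemma}

\begin{proof}
Choose a Borel injection $h_0:\mathcal Q\to[0,1]$ and a Borel set $B$ with $0<\lambda(K_\star^{-1}(B))<1$. Put $h=h_0+2\cdot\mathbf 1_B$, $g=h\circ K$ and $g_\star=h\circ K_\star$, with Fourier coefficients $c_k$ and $c_k^\star$. The function $g_\star$ is basic and has a gap in its range. So $\{k:c_k^\star\ne0\}$ generates $\Z$ and is infinite.

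Represent the real element $\xi e_k+\bar\xi e_{-k}$ of $V_k$ by $\xi\in\C$, or by $\xi\in\R$ in the even case. Then $W$ induces real linear isometries $W_k$. Multiplication by $g$, compressed to a map from $V_l$ to $V_k$, is $G_{kl}\xi=c_{k-l}\xi+c_{k+l}\bar\xi$. From (\ref{inter}) and $Wg_\star=g$ we get, for large $k$ and $l$,
\begin{equation}\label{blocks}
W_kG^\star_{kl}=G_{\sigma(k)\sigma(l)}W_l,\qquad W_kc_k^\star=c_{\sigma(k)} .
\end{equation}
Taking moduli,
\begin{equation}\label{mod}
\big|\,|c^\star_{k-l}|-|c_{\sigma(k)-\sigma(l)}|\,\big|\le|c^\star_{k+l}|+|c_{\sigma(k)+\sigma(l)}|\longrightarrow0\quad\text{as }\min(k,l)\to\infty .
\end{equation}

We first show that $\sigma(k)=k$ for large $k$. This is a one-sided version of the rigidity of Cayley graphs of $\Z$ (cf.\ L\"oh, 2013). Choose $\delta>0$, different from all $|c_d|$ and $|c^\star_d|$, so small that $D_\star=\{d:|c_d^\star|>\delta\}$ generates $\Z$. Put $D=\{d:|c_d|>\delta\}$. Both sets are finite and symmetric, and (\ref{mod}) gives $\sigma(k+D_\star)=\sigma(k)+D$ for large $k$. Hence $\sigma(k)$ is the average of $\sigma$ over $k+D_\star$. The integers $n_k=\sigma(k+1)-\sigma(k)$ have the same mean value property. They are bounded, because $1$ is a sum of elements of $D_\star$.

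Let $M=\limsup n_k$. Eventually $n_k\le M$, with equality infinitely often. For large $k$, equality propagates from $k$ to $k+D_\star$, and hence to $k+1$. So $n_k=M$ eventually, and $M=1$ because $\sigma$ has cofinite range. Thus $\sigma(k)=k+k_0$ for large $k$. Now (\ref{mod}) gives $|c_d|=|c_d^\star|$ for all $d$, and (\ref{blocks}) gives $|c_k^\star|=|c^\star_{k+k_0}|$ for large $k$. The $c_k^\star$ tend to zero and infinitely many are nonzero, so $k_0=0$.

Next we arrange that $W_k\xi=u_k\xi$ with $|u_k|=1$ for large $k$, and that
\begin{equation}\label{phase}
u_{l+d}\,c_d^\star=u_l\,c_d\qquad\text{for each $d$ and all large $l$.}
\end{equation}
In the even case $u_k=\pm1$, and (\ref{blocks}) gives (\ref{phase}) up to $o(1)$. Both sides take finitely many values, so it eventually holds exactly. Suppose $H=L^2$. For $d\in D_\star$ and large $l$ we have $\det G_{l+d,l}=|c_d|^2-|c_{2l+d}|^2>0$, and likewise for $G^\star$. So $\det W_{l+d}=\det W_l$, and $\det W_k$ is eventually constant. Composing $W$ and $K$ with $x\mapsto-x$ if necessary, we may assume that $W_k$ is eventually a rotation. Then (\ref{phase}) is the complex linear part of (\ref{blocks}).

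By (\ref{phase}), $u_{l+d}/u_l$ is eventually constant for each $d\in D_\star$, hence for $d=1$. So $u_l=u\e^{il\theta}$ for large $l$, with $\theta\in\{0,\pi\}$ in the even case, and $c_d=\e^{id\theta}c_d^\star$ for all $d$. As $h$ is injective, $K=K_\star(\cdot+\theta)$ a.e. The second identity in (\ref{blocks}) gives $u=1$.

The intertwiner $\varphi\mapsto W\varphi-\varphi(\cdot+\theta)$ therefore vanishes on $V_k$ for large $k$. Its range is a finite dimensional subspace of $\mathcal P$, invariant under multiplication by $g$. An eigenvector in this subspace would force $g$ to be a.e.\ constant. Hence the range is zero.
\end{proof}

\section{Appendix 2: Dependent Increments}\label{app:dep}

For a finite signed measure $m$ on $\T$, let $T_fm$ be the image of $\lambda\otimes m$ under $(x,s)\mapsto(f(x),f(x+s))$. Let $\mu_t$ be the law of $\phi_t-\phi_0$ on $\T$, and put $X_t=f(\phi_t)$. Then $(X_0,X_t)$ has law $T_f\mu_t$. Write $\check m$ for the image of $m$ under $s\mapsto-s$. The measure $T_f\check m$ is $T_fm$ with its coordinates exchanged.

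The next proposition rests on the elimination method of Abel (1823), which reduces functional equations to linear differential equations. It is a standard tool in web geometry (cf.\ Pereira and Pirio, 2015). We need it for measures and at singular points of the web, so we give the full argument.

\begin{proposition}\label{prop:web}
Let $f$ and $f_\star$ be inequivalent basic analytic patterns. Let $\mathcal S$ be the space of all finite signed measures on $\T$ if $f_\star$ has no reflection symmetry, and the space of those with $m=\check m$ otherwise. Then
\[
\mathcal V=\{m_\star\in\mathcal S:\ T_{f_\star}m_\star=T_fm\text{ for some finite signed measure }m\}
\]
is finite dimensional. In particular, taking $f=f_\star+1$, so is the kernel of $T_{f_\star}$ on $\mathcal S$.
\end{proposition}

\begin{proof}
By compactness it suffices to show that each $s_0\in\T$ has a neighborhood on which the restrictions of the elements of $\mathcal V$ form a finite dimensional space. Both patterns are finite-to-one and have finitely many critical values. Choose $x_0$ such that, with $y_0=x_0+s_0$, neither $f_\star(x_0)$ nor $f_\star(y_0)$ is a critical value of $f$ or $f_\star$.

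Pull back $T_{f_\star}m_\star=T_fm$ to a neighborhood of $(x_0,y_0)$ by the local diffeomorphism $(f_\star,f_\star)$. This gives an identity of distributions
\[
\sum_{A,B}|A'(x)B'(y)|\,m_\star\big(B(y)-A(x)\big)=\sum_{A,B}|A'(x)B'(y)|\,m\big(B(y)-A(x)\big).
\]
Here $A$ and $B$ run over the finitely many germs of analytic diffeomorphisms into $\T$, at $x_0$ and $y_0$ respectively, with $F\circ A=f_\star$ and $F\circ B=f_\star$. On the left $F=f_\star$, and on the right $F=f$.

Suppose a term has $A'(x)\equiv B'(y)$. Then both derivatives equal a constant $\gamma$, and $F(\gamma x+\theta)=f_\star(x)$ on $\R$ by analyticity. The patterns are basic, so $\gamma=\pm1$. They are inequivalent, so the term is on the left. Hence $A$ and $B$ are both the identity, or both the unique reflection symmetry of $f_\star$. By the definition of $\mathcal S$, such terms add up to $m_\star(y-x)$ or $2m_\star(y-x)$. We obtain
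\begin{equation}\label{web}
m_\star(y-x)=\sum_{r=1}^nw_r\cdot m_r\circ t_r,\qquad t_r=B_r(y)-A_r(x),
\end{equation}
with $m_r\in\{m,m_\star\}$, analytic $w_r$, and $A_r'(x)-B_r'(y)\not\equiv0$. The vector field $Z_r=B_r'(y)\partial_x+A_r'(x)\partial_y$ satisfies $Z_rt_r=0$ and $Z_r(y-x)=A_r'-B_r'$.

We construct differential operators $L_0=I,L_1,\dots,L_n$ with analytic coefficients, independent of $m$ and $m_\star$, such that $L_r$ annihilates the first $r$ terms on the right of (\ref{web}). By the chain rule,
\[
L_{r-1}(w_r\cdot m_r\circ t_r)=\sum_{k=0}^pg_k\cdot m_r^{(k)}\circ t_r ,
\]
with analytic $g_k$ independent of $m_r$. Analytic germs form an integral domain. So the $p+1$ equations $\sum_{j=0}^{p+1}b_jZ_r^jg_k=0$, $0\le k\le p$, have a nonzero solution $(b_0,\dots,b_{p+1})$ in such germs. Since $Z_r$ annihilates each $m_r^{(k)}\circ t_r$, the operator $L_r=(\sum_jb_jZ_r^j)L_{r-1}$ has the required property. Let $\tilde b_rZ_r^{J_r}$ be the highest nonzero term of the new factor.

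Applying $L_n$ to (\ref{web}), and setting $s=y-x$, gives on a fixed rectangle around $(x_0,s_0)$
\[
\sum_{k=0}^JC_k(x,s)\,m_\star^{(k)}(s)=0,\qquad J=\sum_rJ_r,\quad C_J=\prod_r\tilde b_r\,(A_r'-B_r')^{J_r}\not\equiv0 .
\]
Tested against a function of $s$, the left side is continuous in $x$. So the equation holds for each fixed $x$. Fix $x$ with $C_J(x,\cdot)\not\equiv0$. This coefficient has no zero in a punctured neighborhood of $s_0$. On each side of $s_0$, the distributional solutions of the resulting ordinary differential equation form a space of dimension $J$. A measure is determined by its restrictions to the two sides and its atom at $s_0$. The local dimension is therefore at most $2J+1$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:dep}.}
\begin{enumerate}[1)]
\item \textbf{Identifiability of amplitude and noise:}\\
Put $v_t=\var a_t$. Given the phase, $u_0Y_0+u_1Y_t$ is Gaussian with bounded mean. Hence
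\[
\lim_{r\to\infty}\frac2{r^2}\log\mean\,\e^{r(u_0Y_0+u_1Y_t)}=u_1^2v_t\max f^2+\var(u_0\varepsilon_0+u_1\varepsilon_t).
\]
Taking $(u_0,u_1)=(1,0)$ identifies $\var\varepsilon_0$. Deconvolution then identifies the law of $X_0$, which is also that of $X_t$. Taking $(0,1)$ identifies $v_t\max f^2+\var\varepsilon_t$. We also know $\mean Y_t^2=(1+v_t)\mean X_0^2+\var\varepsilon_t$. Since $\max f^2>\mean X_0^2$, these two numbers determine $v_t$.

The limit now determines the covariance matrix of $(\varepsilon_0,\varepsilon_t)$, and deconvolution gives the law of $(X_0,a_tX_t)$. As $\mean a_t^j>0$ for all $j$, we obtain all moments of the bounded pair $(X_0,X_t)$. Therefore
\begin{equation}\label{pair}
T_{f_\star}\mu_t^\star=T_f\mu_t\qquad\text{for all }t.
\end{equation}

\item \textbf{Identifiability of $f_\star$:}\\
By (\ref{pair}), $T_{f_\star}(\mu^\star_t+\check\mu_t^\star)=T_f(\mu_t+\check\mu_t)$. If the patterns were inequivalent, the measures $\mu^\star_t+\check\mu^\star_t$ would span a finite dimensional space by Proposition~\ref{prop:web}. Their Fourier coefficients are $2\,\mean\cos k(\phi_t^\star-\phi_0^\star)$, so this contradicts H3.\hfill$\Box$
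\end{enumerate}

\noindent\textbf{Proof of Theorem~\ref{thm:iff}.}\\
Column $k$ of the matrix in H3 is $t\mapsto\re\,(\hat\mu_\star(k)^t)$. Geometric sequences with distinct nonzero ratios are linearly independent. So (ii) implies H3, and hence (i). Clearly (ii) also implies (iii).

Suppose (ii) fails. The indicator of each level set of $\hat\mu_\star$ is a polynomial in $\hat\mu_\star$, so it is the Fourier sequence of a complex measure. By the theorem of Helson (1953), such a sequence of zeros and ones differs from a periodic sequence in finitely many places. Thus $\hat\mu_\star(k)=\zeta_k$ for $|k|\ge n$, where $(\zeta_k)_{k\in\Z}$ has some period $q$. This means that (iii) fails.

We may take $n\ge1$ with $n\equiv1\pmod q$. For $0<\rho<1$ consider the Blaschke product
\[
B_\rho(x)=\e^{inx}\,\frac{\e^{iqx}-\rho}{1-\rho\,\e^{iqx}},\qquad |B_\rho|=1 .
\]
For $j\ne0$, every frequency $k$ of $B_\rho^j$ satisfies $|k|\ge n$ and $k\equiv j\pmod q$. Hence $P_\star B_\rho^j=\zeta_jB_\rho^j$ and $\int B_\rho^j\,\mathrm d\lambda=0$. By the Markov property, the moments $\mean\prod_tB_\rho(\phi_t)^{j_t}$ do not depend on $\rho$. So all the patterns $f_\rho=\re B_\rho$ give the same law to the signal. Their Fourier coefficients at the coprime frequencies $n$ and $n+q$ are $-\rho/2$ and $(1-\rho^2)/2$. They are therefore basic and pairwise inequivalent, and (i) fails.\hfill$\Box$

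\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:acd}.}
\begin{enumerate}[1)]
\item \textbf{Expansion of $\hat\mu_t(k)$:}\\
Let $G_1,G_2,\dots$ be iid Gamma with shape $\kappa$ and scale one, independent of $\Delta\phi_0$. For $\zeta>0$, rescaling the increments by $\zeta$ in their joint density gives
\[
\mean\,\e^{-(\phi_t-\phi_0)/\zeta}=\zeta^{t\kappa}\Phi_t(\zeta),\qquad \Phi_t(\zeta):=\mean\prod_{j=1}^t\Big(\frac\kappa{M_j}\Big)^{\kappa}\e^{-\kappa\zeta G_j/M_j},
\]
where $M_1=\alpha+\beta\Delta\phi_0$ and $M_j=\alpha+\beta\zeta G_{j-1}$ for $j\ge2$. For $\re\zeta\ge0$ we have $\re M_j\ge\alpha$ and $\re(\zeta/M_j)\ge0$. Each $\zeta$-derivative of the product is therefore bounded by a polynomial in the $G_j$. So $\Phi_t$ is holomorphic in the right half-plane and $C^\infty$ up to its boundary, and the identity extends to $\zeta=i/k$. As $k\to\infty$,
\begin{equation}\label{exp}
\hat\mu_t(k)=k^{-t\kappa}\,\e^{i\pi t\kappa/2}\Big(\Phi_t(0)+\frac{i\,\Phi_t'(0)}k-\frac{\Phi_t''(0)}{2k^2}+O(k^{-3})\Big).
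\end{equation}
At $\zeta=0$ the logarithm of the product has first derivative $-\kappa G_1/M_1-\frac\kappa\alpha\sum_{j=2}^t(\beta G_{j-1}+G_j)$. Its second derivative is $\kappa\beta\alpha^{-2}\sum_{j=2}^tG_{j-1}(\beta G_{j-1}+2G_j)$. So the derivatives in (\ref{exp}) are real, and
\begin{equation}\label{coef}
\Phi_t(0)=\Big(\frac\kappa\alpha\Big)^{\kappa(t-1)}\mean\Big(\frac\kappa{M_1}\Big)^\kappa,\qquad \Phi_t'(0)<0,\qquad \frac{\Phi_t''(0)}{\Phi_t(0)}=\frac{\kappa^4(1+\beta)^2}{\alpha^2}\,t^2+O(t).
\end{equation}
From now on let $t$ run through the large powers of two. Then neither $t\kappa$ nor $t\kappa_\star$ is an odd integer, so $\cos(\pi t\kappa/2)$ and $\cos(\pi t\kappa_\star/2)$ are nonzero.

\item \textbf{Identifiability of $f_\star$ and the parameters:}\\
By (\ref{exp}), $\re\hat\mu_t^\star(k)$ has exact order $k^{-t\kappa_\star}$. These rows are linearly independent, so H3 holds. Theorem~\ref{thm:dep} gives $f(x)=f_\star(\gamma x+\theta)$.

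By (\ref{pair}), the measures $\mu_t+\check\mu_t-\mu^\star_t-\check\mu^\star_t$ lie in the finite dimensional kernel of $T_{f_\star}$ on $\mathcal S$. The elements of this kernel with Fourier coefficients $O(|k|^{-r})$ form subspaces that decrease with $r$, and hence stabilize. Our measures have coefficients $O(|k|^{-t\min(\kappa,\kappa_\star)})$. So for large $t$ their coefficients decay faster than every power, and the real parts of the expansions (\ref{exp}) agree in the two models. This gives $\kappa=\kappa_\star$, and equality of $\Phi_t(0)$ and of $\Phi_t''(0)$. Letting $t\to\infty$ in (\ref{coef}) gives first $\alpha=\alpha_\star$ and then $\beta=\beta_\star$.

\item \textbf{Identifiability of the direction:}\\
If $f_\star$ has a reflection symmetry, we may choose $\gamma=1$. Otherwise $\mathcal S$ contains all signed measures. If $\gamma=-1$, then $\check\mu_t-\mu_t^\star$ lies in the kernel. The previous argument shows that $\overline{\hat\mu_t(k)}$ and $\hat\mu_t^\star(k)$ have the same expansion for large $t$. By (\ref{exp}), the ratio $\Phi_t'(0)/\Phi_t(0)$ then has opposite signs in the two models. This contradicts (\ref{coef}), so $\gamma=1$.\hfill$\Box$
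\end{enumerate}

\section*{References}

\begin{description}
\itemsep-0.04cm

\item Abel, N.H. (1823) M\'ethode g\'en\'erale pour trouver des fonctions d'une seule quantit\'e variable, lorsqu'une propri\'et\'e de ces fonctions est exprim\'ee par une \'equation entre deux variables. In {\it \OE uvres compl\`etes}, vol.~1, Christiania, 1881, 1--10.

\item Dahlhaus, R., Dumont, T., Le Corff, S., and Neddermeyer, J.C. (2017) Statistical inference for oscillation processes. {\it Statistics} 51, 61--83. arXiv:1412.4912.

\item Dumont, T. and Le Corff, S. (2017) Nonparametric regression on hidden $\Phi$-mixing variables: identifiability and consistency of a pseudo-likelihood based estimation procedure. {\it Bernoulli} 23, 990--1021.

\item Engle, R.F. and Russell, J.R. (1998) Autoregressive conditional duration: a new model for irregularly spaced transaction data. {\it Econometrica} 66, 1127--1162.

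\item Finucane, H., Tamuz, O., and Yaari, Y. (2014) Scenery reconstruction on finite abelian groups. {\it Stochastic Process. Appl.} 124, 2754--2770.

\item Gassiat, \'E., Le Corff, S., and Leh\'ericy, L. (2020) Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. {\it J. Mach. Learn. Res.} 21. arXiv:1902.01070.

\item Gross, R. (2020) Brownian motion can feel the shape of a drum. arXiv:2011.14153.

\item Helson, H. (1953) Note on harmonic functions. {\it Proc. Amer. Math. Soc.} 4, 686--691.

\item Kechris, A.S. (1995) {\it Classical Descriptive Set Theory}. Springer, New York.

\item L\"oh, C. (2013) Which finitely generated Abelian groups admit isomorphic Cayley graphs? {\it Geom. Dedicata} 164, 97--111.

\item Matzinger, H. and Lember, J. (2006) Reconstruction of periodic sceneries seen along a random walk. {\it Stochastic Process. Appl.} 116, 1584--1599.

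\item Pereira, J.V. and Pirio, L. (2015) {\it An Invitation to Web Geometry}. Springer. arXiv:1107.0595.

\end{description}

\end{document}
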